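\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\re}[1]{\mathrm{Re}\{#1\}}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE \bf Two root sums show that fixed-gain high-order consensus\\
fails as the algebraic connectivity vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of integrator chains of order $n\ge 3$ that run the standard relative-feedback consensus algorithm with fixed gains. Tegling, Bamieh and Sandberg proved that such a network loses consensus as it grows, provided that the smallest real part among the non-zero Laplacian eigenvalues tends to zero. Their proof rests on Routh-Hurwitz determinants for complex polynomials. We give a proof of a few lines that needs no stability test. It compares the sum of the roots of one characteristic polynomial with the sum of their reciprocals, and then evaluates the polynomial at its smallest root. The argument covers weighted directed graphs, and requires neither a normal Laplacian nor bounded degrees.
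\end{abstract}

\section{Introduction}
In distributed consensus, agents seek agreement using only what they observe of their neighbors~\cite{FaxMurray,OlfatiSaber}. In the high-order version of the problem~\cite{Ren}, each agent is a chain of $n\ge 3$ integrators. Whether the agents agree then depends on both the feedback gains and the spectrum of the graph Laplacian, so gains that suit a small network need not suit a large one.

Tegling, Bamieh and Sandberg~\cite[Theorem~3]{TBS19} showed that no fixed gains suit all network sizes if $\re{\lambda_2}\to 0$, where $\lambda_2$ is a non-zero Laplacian eigenvalue of least real part. They assumed a normal Laplacian, bounded neighborhoods and bounded weights, and later stated and proved the theorem without these three assumptions~\cite[Theorem~3.1]{TBS23}. For vehicle formations with a leader and undirected interactions, the loss of stability had been found earlier by Barooah and Hespanha~\cite{Barooah} and by Yadlapalli \emph{et al.}~\cite{Yadlapalli}.

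The difficulty in the directed case is that $\lambda_2$ is complex, while only its real part is assumed to be small. The proofs in~\cite{TBS19,TBS23} block-diagonalize the closed loop and invoke the Routh-Hurwitz criterion for complex polynomials (see, e.g.,~\cite{Frank}). They then expand a $4\times 4$ determinant and analyze its sign.

A second route is the familiar low-gain root-locus argument: for small $|\lambda_2|$, the associated poles lie, after rescaling, near the vertices of a regular $n$-gon centered at the origin. To make this a proof, one needs a perturbation theorem for roots, applied uniformly in the phase of~$\lambda_2$. One must also pass from $\re{\lambda_2}\to0$ to $|\lambda_2|\to0$. Gershgorin's theorem provides that step when degrees are bounded, but the step is false in the generality of~\cite{TBS23}.

This paper proves the theorem in its general form without any of these tools. The observation is that the sum of the poles is proportional to $\lambda_2$, whereas the sum of their reciprocals does not depend on $\lambda_2$ at all. For stable poles, this forces one pole to have modulus $O(\sqrt{\re{\lambda_2}})$. When $n\ge3$, that is too small to solve the characteristic equation.

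The theorem itself is due to~\cite{TBS19,TBS23}, and our ingredients are classical. The reduction to one polynomial per Laplacian eigenvalue is standard~\cite{FaxMurray}. The two sums are given by Vieta's formulas, and taking the real part of a sum of reciprocals is the device behind the Gauss-Lucas theorem~\cite{Marden}. Our contribution is to combine them into a proof of this theorem, which to our knowledge has not been done before.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} contains the proof and two by-products. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} closes the paper.

\section{Problem setup}
\label{sec:setup}
We use the model and terminology of~\cite{TBS19}.

\subsection{Network model}
Let $\G_N$ be a directed graph on $N\ge2$ nodes with weights $w_{ij}\ge0$, where $w_{ij}=0$ if $(i,j)$ is not an edge. Its Laplacian~$L$ acts by
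\[
(Lx)_i=\sum_{j}w_{ij}(x_i-x_j),
\]
so that $L\mathbf{1}=0$ for the all-ones vector $\mathbf{1}$. As in~\cite{TBS19,TBS23}, all graphs are taken to have a spanning tree, which means that the eigenvalues of $L$ can be ordered as
\[
0=\lambda_1<\re{\lambda_2}\le\dots\le\re{\lambda_N}.
\]
We refer to $\re{\lambda_2}$ as the algebraic connectivity. A growing network is a family $\{\G_N\}$ of such graphs with $N\to\infty$.

\subsection{Consensus of order $n$}
Agent $i$ has a scalar state $x_i$ obeying $x_i^{(n)}=u_i$, where superscripts denote time derivatives. The control is
\begin{equation}
\label{eq:control}
u_i=-\sum_{k=0}^{n-1}a_k\sum_{j}w_{ij}\big(x_i^{(k)}-x_j^{(k)}\big),
\end{equation}
and the closed loop is therefore
\begin{equation}
\label{eq:loop}
x^{(n)}+L\sum_{k=0}^{n-1}a_kx^{(k)}=0.
\end{equation}
With an eigenvalue $\lambda$ of $L$ we associate the polynomial
\begin{equation}
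\label{eq:poly}
p_\lambda(s)=s^n+\lambda\,a(s),\qquad a(s)=\sum_{k=0}^{n-1}a_ks^k .
\end{equation}

\subsection{Consensus and admissibility}
\begin{definition}
The network \emph{reaches consensus} if every solution of~\eqref{eq:loop} satisfies $x_i^{(k)}-x_j^{(k)}\to0$ as $t\to\infty$, for all $i,j$ and $0\le k<n$. The control~\eqref{eq:control} is \emph{admissible} for $\{\G_N\}$ if consensus is reached on every graph in the family.
\end{definition}

Only the easy half of the usual spectral condition for consensus will be needed.

\begin{lemma}
\label{lem:mode}
If consensus is reached and $\lambda\neq0$ is an eigenvalue of~$L$, then all roots of $p_\lambda$ have negative real parts.
\end{lemma}
\begin{proof}
Let $Lv=\lambda v$ with $v\ne0$. Since $L\mathbf{1}=0$ and $\lambda\ne0$, there are $i,j$ with $v_i\ne v_j$. If $p_\lambda(s)=0$, then $e^{st}v$ solves~\eqref{eq:loop}, and so do its real and imaginary parts. Hence $e^{st}(v_i-v_j)\to0$, that is, $\re{s}<0$.
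\end{proof}

\section{Inadmissibility from two root sums}
\label{sec:main}

\subsection{Underlying assumption}
\begin{ass}[Fixed gains]
\label{ass:fixed}
The gains $a_0,\dots,a_{n-1}$ are real numbers that do not depend on $N$.
\end{ass}

This is implied by the assumptions of both~\cite{TBS19} and~\cite{TBS23}. The following statement therefore contains \cite[Theorem~3]{TBS19} as well as \cite[Theorem~3.1]{TBS23}.

\subsection{Main result}
\begin{theorem}
\label{thm:main}
Let $n\ge3$, let Assumption~\ref{ass:fixed} hold, and suppose that $\re{\lambda_2}\to0$ as $N\to\infty$. Then, for all sufficiently large $N$, the polynomial $p_{\lambda_2}$ has a root with nonnegative real part and consensus is not reached. In particular, the control~\eqref{eq:control} is not admissible.
\end{theorem}
\begin{proof}
Write $\lambda=\lambda_2$, and consider any $N$ for which all roots $s_1,\dots,s_n$ of $p_\lambda$ have negative real parts. Let $s_1$ be a root of least modulus. Zero is not a root, so $a_0\ne0$, and Vieta's formulas give
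\[
-\sum_{m=1}^n s_m=a_{n-1}\lambda,\qquad -\sum_{m=1}^n\frac1{s_m}=\frac{a_1}{a_0}.
\]
Take real parts. Since every $-\re{s_m}$ is positive,
\[
0<\frac{a_1}{a_0}=\sum_{m=1}^n\frac{-\re{s_m}}{|s_m|^2}
\le\frac{a_{n-1}\re{\lambda}}{|s_1|^2}.
\]
Thus the constant $K=a_0a_{n-1}/a_1$ is positive, and
\begin{equation}
\label{eq:small}
|s_1|^2\le K\,\re{\lambda}\le K|\lambda| .
\end{equation}
Inserting this in the equation $p_\lambda(s_1)=0$ yields
\begin{equation}
\label{eq:toosmall}
|a(s_1)|=\frac{|s_1|^n}{|\lambda|}\le K|s_1|^{n-2}.
\end{equation}
Suppose there were infinitely many such $N$. Along them, $s_1\to0$ by~\eqref{eq:small}. As $n\ge3$, \eqref{eq:toosmall} then gives $a_0=a(0)=0$, a contradiction. The claim about consensus follows from Lemma~\ref{lem:mode}.
\end{proof}

\begin{rem}
The exponent in~\eqref{eq:toosmall} shows why the threshold is at order three. Both inequalities also hold for $n=2$. In that case, however, $K=a_0$, and the limit of~\eqref{eq:toosmall} is the true statement $a_0\le a_0$.
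\end{rem}

\begin{rem}
The proof uses a single eigenvector, so it does not matter whether $L$ is diagonalizable. Repeated roots, zero gains and large $|\mathrm{Im}\{\lambda_2\}|$ require no separate treatment.
\end{rem}

\subsection{Two by-products}
The proof of the main result is complete. We record two further consequences of the same computation.

\subsubsection{An explicit connectivity bound}
The limit can be replaced by an estimate for a single graph.

\begin{corollary}
\label{cor:bound}
Let $n\ge3$ and let the gains be nonnegative. If consensus is reached on a graph, then $a_0,a_1,a_{n-1}>0$ and
\begin{equation}
\label{eq:bound}
\re{\lambda_2}\ge\frac{a_0^2}{K\,(K+a(1))^2},\qquad K=\frac{a_0a_{n-1}}{a_1}.
\end{equation}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:mode}, the proof of Theorem~\ref{thm:main} applies to this graph up to and including~\eqref{eq:toosmall}. It shows in particular that the three gains are non-zero. If $|s_1|\le1$, then
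\[
a_0\le|a(s_1)|+\sum_{k=1}^{n-1}a_k|s_1|^k\le(K+a(1))\,|s_1| .
\]
The resulting bound $a_0\le(K+a(1))|s_1|$ also holds if $|s_1|>1$, because $a_0\le a(1)$. Square it and apply~\eqref{eq:small}.
\end{proof}

\subsubsection{Leader-follower consensus}
Now let agent~1 be a leader with $x_1\equiv0$. The other agents obey~\eqref{eq:loop} with $L$ replaced by $\bar L$, the matrix $L$ without its first row and column. Consensus then requires their states to tend to zero. We recover the following known result; see~\cite{Yadlapalli}, \cite[Theorem~5]{TBS19} and \cite[Remark~3]{TBS23}.

\begin{corollary}
Let $n\ge3$ and let Assumption~\ref{ass:fixed} hold. Let the graphs $\G_N$ be undirected and connected, and suppose that the leader's degree $d_1=\sum_{j\ne1}w_{1j}$ satisfies $d_1/N\to0$. Then leader-follower consensus fails for all sufficiently large~$N$.
\end{corollary}
\begin{proof}
The matrix $\bar L$ is symmetric, and its quadratic form is $\sum_{i<j}w_{ij}(x_i-x_j)^2$ with $x_1=0$. By connectedness, its least eigenvalue $\lambda$ is positive. As in~\cite{TBS19}, the Rayleigh quotient of the all-ones vector gives $\lambda\le d_1/(N-1)\to0$. The argument about $p_\lambda$ in Theorem~\ref{thm:main} used only $0<\re{\lambda}\to0$, so for large $N$ there is a root $s$ with $\re{s}\ge0$. If $v$ is an eigenvector for $\lambda$, the real or the imaginary part of $e^{st}v$ is a solution that does not tend to zero.
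\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{A third-order algorithm}
Take $n=3$, $a_0=1/2$ and $a_1=a_2=1$, as in the simulation in~\cite{TBS19}. For real $\lambda>0$, the polynomial $p_\lambda$ is stable exactly when $\lambda>1/2$. At the boundary,
\[
p_{1/2}(s)=\big(s+\tfrac12\big)\big(s^2+\tfrac12\big).
\]
Here $K=1/2$ and $s_1=-1/2$, so~\eqref{eq:small} holds with equality. The later estimate in Corollary~\ref{cor:bound} is cruder, and gives the necessary condition $\re{\lambda_2}\ge1/18$.

\subsection{A ring outside the low-gain regime}
Let $\G_N$ be the directed ring with all edge weights equal to~$N$. Then $\lambda_2=N(1-e^{\pm2\pi\mathbf{j}/N})$, where $\mathbf{j}^2=-1$, and
\[
\re{\lambda_2}\le\frac{2\pi^2}{N}\to0,\qquad
|\lambda_2|=2N\sin\frac{\pi}{N}\to2\pi .
\]
An expansion of the roots about $\lambda=0$ says nothing about this family. Theorem~\ref{thm:main} applies to it directly.

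\section{Conclusions}
\label{sec:conclusions}
For $n\ge3$ and fixed gains, the failure of the algorithm~\eqref{eq:control} as $\re{\lambda_2}\to0$ follows from two of Vieta's formulas and one evaluation of the characteristic polynomial. Stability demands a pole of size $O(\sqrt{\re{\lambda_2}})$, and the characteristic equation cannot supply one.

The explicit bound~\eqref{eq:bound} is conservative, so the Routh-Hurwitz criterion remains the tool for finding the exact network size at which consensus is lost. It is not needed to show that such a size exists.

\end{document}
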